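\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\width}{width}

\title{Maximal adversarial attacks for mixtures of nonlinear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attack on a mixture of classifiers is maximal if the set of classifiers that it fools cannot be enlarged. Gnecco Heredia, Negrevergne and Chevaleyre gave a maximal attack for binary linear classifiers. We give one for arbitrary multi-class classifiers with Lipschitz scores, including neural networks. Its cost is governed by the Gaussian width $w$ of the set of gradients of a single classifier. For $m$ classifiers with $L$-Lipschitz margins and an $\ell_2$ budget $\epsilon$, it reaches maximality up to a tolerance $\gamma$ with $\widetilde O(m(1+\epsilon^2L^2/\gamma^2))\cdot\exp(O(\epsilon^2w^2/\gamma^2))$ gradient computations, in any dimension. On every instance the output is exactly maximal once $\gamma$ is small enough. Binary linear classifiers are the case $w=0$. We also prove that the exponent is optimal up to a constant factor. For $K$-class linear classifiers we determine the exponent of $K$ to within one, assuming the Strong Exponential Time Hypothesis.
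\end{abstract}

\section{Introduction}

One defense against adversarial examples is to keep $m$ classifiers and to answer each query with one of them, drawn at random \cite{pinot,meunier}. To evaluate such a \emph{mixture}, one needs a single perturbation that fools many of its members at once. Attacks designed for one classifier can fail at this task, and the mixture then looks more robust than it is \cite{arc}.

Gnecco Heredia, Negrevergne and Chevaleyre \cite{lca} showed that finding an optimal perturbation is NP-hard and proposed \emph{maximality} as the property to aim for. Their main theorem \cite[Theorem 2]{lca} states that their Lattice Climber Attack (LCA) is maximal on every mixture of \emph{binary linear} classifiers, for a suitable choice of parameters. The argument depends on convexity. For multi-class classifiers and neural networks they give a heuristic, and the guarantee in their later paper \cite{lca2} is again for the binary linear case. Beyond that case, the attacks on mixtures that come with a guarantee are, as far as we know, exhaustive. They solve $K^m$ convex programs for $K$-class linear classifiers \cite{ps}, or pass ReLU networks to an integer programming or SMT solver \cite{gross}.

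In this work we remove both the restriction to two classes and the restriction to linear scores. We measure the nonlinearity of a classifier by the Gaussian width $w$ of its set of gradients. We show that the exponential part of the cost of maximality depends on the width of \emph{one} classifier, however many classifiers the mixture has. Let $R$ be the Euclidean radius of the set of allowed perturbations, $L$ a Lipschitz constant of the margins and $\gamma$ a tolerance. Our contributions, in terms of $\rho=RL/\gamma$ and $\kappa=Rw/\gamma$, are as follows.

\begin{itemize}
\item We give an attack that is maximal up to $\gamma$ on every mixture of classifiers with Lipschitz scores, and exactly maximal when $\gamma$ is small enough (Theorem~\ref{thm:main}). It uses $\widetilde O(m(1+\rho^2))\,e^{O(\kappa^2)}$ gradients. The binary linear setting of \cite{lca} is the case $\kappa=0$, and the cost stays polynomial in $m$, $\rho$ and the dimension $d$ as long as $\kappa^2=O(\log(md))$.
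\item We give simpler attacks with explicit exponential factors for two standard families (Theorem~\ref{thm:explicit}). The factor is $(K-1)^{\lfloor\rho^2\rfloor}$ for $K$-class linear classifiers. It is $e^{\kappa^2/2}$ for neural networks of any depth, when $w$ is replaced by a bound in terms of the weight norms.
\item We prove lower bounds (Theorem~\ref{thm:hard}). A factor $e^{\Omega(\kappa^2)}$ is necessary, exact maximality is NP-hard for linear classifiers with three classes, and a factor $K^{\lfloor\rho^2\rfloor-o(1)}$ is necessary for $K$ classes under the Strong Exponential Time Hypothesis.
\end{itemize}

\section{Preliminaries}

\paragraph{Notations.} We write $[m]=\{1,\dots,m\}$, $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. The letter $g$ always denotes a standard Gaussian vector. The \emph{Gaussian width} of a nonempty bounded set $G\subset\R^d$ is $\width(G)=\E\sup_{a\in G}\ip{a}{g}$. Since $\width(\{a,b\})=\norm{a-b}/\sqrt{2\pi}$, we have
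\begin{equation}\label{eq:diam}
\diam(G)\le\sqrt{2\pi}\,\width(G).
\end{equation}

\paragraph{Problem setting.} Fix a point $x\in\R^d$ with label $y\in[K]$. For $i\in[m]$, the classifier $h_i$ has Lipschitz scores $s_{i1},\dots,s_{iK}:\R^d\to\R$ and predicts a class of largest score. Its \emph{margin} at a perturbation $\delta$ is
\[
f_i(\delta)=\max_{j\ne y}s_{ij}(x+\delta)-s_{iy}(x+\delta),
\]
and $\delta$ \emph{fools} $h_i$ if $f_i(\delta)>0$. We write $\cF(\delta)$ for the set of indices of the classifiers that $\delta$ fools.

\paragraph{Adversarial attacks on mixtures.} A mixture uses $h_i$ with probability $q_i$, so its $0$-$1$ loss at $x+\delta$ is $\sum_{i\in\cF(\delta)}q_i$. The attacker picks $\delta$ in a compact convex set $B$ that contains $0$ and lies in the Euclidean ball of radius $R$ around $0$. For an $\ell_2$ budget $\epsilon$ we have $R=\epsilon$, and for an $\ell_\infty$ budget $R=\epsilon\sqrt d$. We write $\Pi$ for the Euclidean projection onto $B$. It never increases the distance to a point of $B$.

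\paragraph{Access to the classifiers.} At any point of $\R^d$ the attacker can evaluate $f_i$ and a bounded Borel map $\nabla f_i$ that equals the gradient of $f_i$ almost everywhere. Let $G_i$ be the range of this map. For all $\delta,\delta'\in\R^d$,
\begin{equation}\label{eq:mvt}
f_i(\delta')-f_i(\delta)\le\sup_{a\in G_i}\ip{a}{\delta'-\delta}.
\end{equation}
Indeed, by Fubini's theorem this holds for almost every translate of the segment $[\delta,\delta']$, and $f_i$ is continuous. In our upper bounds, real arithmetic, elementary functions and drawing a uniform or Gaussian number each count as one operation.

\section{Attacking a mixture of nonlinear classifiers}

\subsection{Vulnerability regions with a tolerance}

For $\cI\subseteq[m]$ and $\gamma>0$, let
\[
V(\cI)=\{\delta\in B: f_i(\delta)>0\ \ \forall i\in\cI\},\qquad
V_\gamma(\cI)=\{\delta\in B: f_i(\delta)\ge\gamma\ \ \forall i\in\cI\}.
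\]
The first set is the \emph{vulnerability region} of $\cI$. Following \cite{lca}, a point $\delta\in B$ is \emph{maximal} if $V(\cF(\delta)\cup\{j\})=\emptyset$ for all $j\notin\cF(\delta)$. We call it \emph{$\gamma$-maximal} if
\[
V_\gamma(\cF(\delta)\cup\{j\})=\emptyset\qquad\text{for all } j\notin\cF(\delta).
\]
In particular, if $V_\gamma([m])\neq\emptyset$, then a $\gamma$-maximal point fools every classifier.

Every maximal point is $\gamma$-maximal. For the converse, let
\[
\gamma_0=\min\Big\{\max_{\delta\in B}\min_{i\in\cI}f_i(\delta)\ :\ \cI\ne\emptyset,\ V(\cI)\ne\emptyset\Big\}\in(0,\infty].
\]
If $\gamma\le\gamma_0$, then $V(\cI)$ and $V_\gamma(\cI)$ are empty for the same sets $\cI$. Hence \emph{for $\gamma\le\gamma_0$ the two notions coincide}. Choosing $\gamma$ plays the role of the instance-dependent choice of parameters in \cite[Theorem 2]{lca}.\footnote{In \cite{lca} a tie counts as an error. Our proofs of $\gamma$-maximality hold under either convention, since they only use that an unfooled classifier has $f_i\le0$. Under that convention, passing to exact maximality requires $\gamma_0>0$, which means that no nonempty region consists only of points with a tie.}

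\subsection{Gradient width and the cost of maximality}

We assume that the attacker knows bounds $L>0$ and $w\ge0$ such that, for every $i$,
\begin{equation}\label{eq:params}
\sup_{a\in G_i}\norm a\le L,\qquad \width(G_i)\le w,\qquad\text{and we set}\quad \rho=\frac{RL}{\gamma},\quad\kappa=\frac{Rw}{\gamma}.
\end{equation}
Adding an affine function to $f_i$ translates $G_i$ and leaves its width unchanged. So $w$ measures only the nonlinear part of a margin.
\begin{itemize}
\item For a binary linear classifier, $G_i$ is one point and we can take $w=0$. Conversely, $w=0$ forces $f_i$ to be affine, by \eqref{eq:diam} and \eqref{eq:mvt}.
\item For a $K$-class linear classifier, $f_i(\delta)=\max_{j\ne y}(\ip{a_{ij}}{\delta}+b_{ij})$. In this case $L$ denotes a bound on all the $\norm{a_{ij}}$, and we can take $w=L\sqrt{2\ln(K-1)}$.
\item For a feed-forward network with $1$-Lipschitz activations and first layer $W$, every gradient has the form $W^\top c$ with $\norm c\le\Lambda$. Here $\Lambda$ is $\sqrt2$ times the product of the spectral norms of the other layers. We can take $w=\Lambda\norm W_F$.
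\end{itemize}

Once $w>0$, maximality has an exponential price. The Exponential Time Hypothesis (ETH) rules out time $2^{o(n)}$ for 3-SAT on $n$ variables. Its strong form (SETH) says that for each $c<1$ there is a clause width for which SAT cannot be solved in time $O(2^{cn})$ \cite{ip}. Against randomized attacks we use the randomized forms of these hypotheses.

\begin{theorem}[Hardness of maximality]\label{thm:hard}\leavevmode
\begin{enumerate}
\item[(a)] Let $m=1$, $K=2$, $\rho=2$ and $\kappa^2=4d$, with an $\ell_2$ budget. An attack that finds a $\gamma$-maximal point with probability at least $1/2$ on every such instance needs at least $\frac12e^{\kappa^2/8}-1$ value or gradient queries in the worst case.
\item[(b)] For mixtures of $3$-class linear classifiers with an $\ell_2$ or $\ell_\infty$ budget, finding a maximal point is NP-hard. Under ETH, a $\gamma$-maximal point cannot be found in time $\poly(m,d,\rho)\,e^{o(\kappa^2)}$.
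\item[(c)] Fix $\nu>0$ and a rational $\rho>\sqrt2$ such that $\rho^2$ is not an integer. Under SETH, for mixtures of $K$-class linear classifiers with an $\ell_2$ budget, a $\gamma$-maximal point cannot be found in time $\poly(m,d)\,K^{\lfloor\rho^2\rfloor-\nu}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Part (a) hides a small vulnerability region at a random location. Parts (b) and (c) use the fact that fooling a multi-class classifier is a disjunction over the wrong classes, so that fooling all members of a mixture can encode a formula.

\section{A lattice climber with jumps}

\paragraph{Navigation mechanism.} We keep the outer loop of LCA. It starts with an empty pool $\cI$ and $\delta=0$. For $j=1,\dots,m$, it calls an \emph{intersection finder} on $\cJ=\cI\cup\{j\}$. The finder either returns a point of $V(\cJ)$ or reports failure. In the first case that point replaces $\delta$ and $\cJ$ replaces $\cI$. In the second case nothing changes. The output is the last $\delta$. Any order of the classifiers can be used, for example by decreasing weight. The next lemma is the argument of \cite{lca} with a tolerance added.

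\begin{lemma}\label{lem:climb}
Suppose that the finder fails with probability at most $\zeta/m$ whenever $V_\gamma(\cJ)\neq\emptyset$. Then the output is $\gamma$-maximal with probability at least $1-\zeta$.
\end{lemma}

The difficulty lies in the finder, because $V(\cJ)$ is no longer convex and can have exponentially many connected components.

\subsection{Classifiers with Lipschitz scores}

\paragraph{Intersection finder.} Our finder is a random walk (Algorithm~\ref{alg:walk}). At each step it picks one classifier of $\cJ$ that is not fooled and ignores all the others. It then takes either a projected gradient step or a \emph{jump}. To jump, it samples gradients of that classifier at Gaussian points, draws two of them from a suitable distribution $\mu$, and moves a Gaussian distance along their difference.

The distribution $\mu$ is a majorizing measure. For a finite set $S\subset\R^d$ of diameter $D$, let $S(t,r)=\{a\in S:\norm{a-t}\le r\}$ and $\psi(u)=\sqrt{\ln(e/u)}$. For a probability measure $\mu$ on $S$ with full support, set
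\[
\Gamma(\mu)=\max_{t\in S}\int_0^D\psi\big(\mu(S(t,r))\big)\,dr .
\]
There is an absolute constant $C_0$ such that a measure with $\Gamma(\mu)\le C_0\width(S)$ exists and can be computed in polynomial time (Lemma~\ref{lem:mm}). For $w>0$ the parameters of the walk are
\begin{equation}\label{eq:choice}
\begin{gathered}
\eta=\frac{\gamma}{4L^2},\qquad \sigma=\frac{\gamma}{8w},\qquad \tau=\frac{\gamma}{768\,C_0w},\qquad p=\frac{\gamma^2}{\gamma^2+32L^2\tau^2},\\
N=\lceil e^{640\kappa^2}\rceil,\qquad A=\frac{R^2}{2\tau^2}=\frac{(768\,C_0\kappa)^2}{2},\qquad T=\Big\lceil\frac{2A}{p}\Big\rceil=\lceil 2A+32\rho^2\rceil .
\end{gathered}
\end{equation}
The finder runs $\lceil2e^A\ln(m/\zeta)\rceil$ independent walks and fails if all of them fail. For $w=0$ it runs one walk with the same $\eta$, with $p=0$ and with $T=\lceil32\rho^2\rceil$.

\begin{algorithm}[t]
\caption{One walk of the intersection finder}\label{alg:walk}
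\begin{algorithmic}[1]
\Require A set $\cJ\subseteq[m]$ and the parameters \eqref{eq:choice}.
\State $\delta\gets0$
\For{$t=0,1,\dots,T$}
  \If{$\delta\in V(\cJ)$} \Return $\delta$ \EndIf
  \State Let $i$ be the first index in $\cJ$ with $f_i(\delta)\le0$, and let $v=\nabla f_i(\delta)$
  \State Toss a coin that shows heads with probability $p$
  \If{tails}
    \State $\delta\gets\Pi(\delta+\eta v)$ \Comment{gradient step}
  \Else
    \State $S\gets\{v,\nabla f_i(\sigma g_1),\dots,\nabla f_i(\sigma g_N)\}$ for fresh standard Gaussians $g_1,\dots,g_N$
    \State Compute $\mu$ on $S$ with $\Gamma(\mu)\le C_0\width(S)$
    \State Draw $a,b\sim\mu$ and $\xi\sim\mathcal N(0,1)$ independently
    \State $u\gets(a-b)/\norm{a-b}$, or $u\gets0$ if $a=b$
    \State $\delta\gets\Pi(\delta+\tau\xi u)$ \Comment{jump}
  \EndIf
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\paragraph{Why the walk succeeds.} Fix a target $\delta^*\in V_\gamma(\cJ)$ and consider the potential
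\begin{equation}\label{eq:potential}
Z(\delta)=\exp\big(-\norm{\delta^*-\delta}^2/(2\tau^2)\big).
\end{equation}
If the gradient $v$ is well aligned with $\delta^*-\delta$, the gradient step increases $Z$. If it is not, then some other gradient of $f_i$ is, because $f_i(\delta^*)\ge f_i(\delta)+\gamma$, and the sample $S$ probably contains one. The set $S$ is then spread out in the direction $\delta^*-\delta$. A chaining argument shows that in this situation a jump increases $Z$ in expectation. The value of $p$ balances the two cases, so that $Z$ grows by a fixed factor in expectation \emph{whichever classifier is picked}. As $Z\le1$, the walk must stop with a probability comparable to $Z(0)\ge e^{-A}$. This is why $m$ does not enter the exponent.

We can now state the main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}[Maximality for classifiers with Lipschitz scores]\label{thm:main}
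There is an absolute constant $C$ with the following property. Consider any mixture of $m$ classifiers satisfying \eqref{eq:params}, with any number of classes and in any dimension. Let $\gamma>0$, $\zeta\in(0,1)$ and
\[
Q=m\,(1+\rho^2)\,e^{C\kappa^2}\ln(2m/\zeta).
\]
With probability at least $1-\zeta$, the attack above returns a $\gamma$-maximal point, which is maximal if $\gamma\le\gamma_0$. It uses $O(Q)$ gradient computations and projections, $O(mQ)$ evaluations of a margin and $O((m+d)Q)$ other operations. If $w=0$, it is deterministic, always succeeds and uses $O(m(1+\rho^2))$ gradient computations.
\end{theorem}

By Theorem~\ref{thm:hard}(a), the exponent $C\kappa^2$ is optimal up to the value of $C$, already for one classifier.

\subsection{Multi-class linear classifiers and neural networks}

The constant $C$ given by our proof is very large. When the weights of the classifiers are known, the finder can read its directions from them, and the constant becomes small.

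For linear classifiers, the finder explores a tree of depth $\lfloor\rho^2\rfloor$ rooted at $0$ and returns any node that lies in $V(\cJ)$. At a node $\delta\notin V(\cJ)$ it picks $i\in\cJ$ with $f_i(\delta)\le0$. The children of $\delta$ are the $K-1$ points $\Pi(\delta+\gamma a_{ij}/L^2)$ with $j\ne y$.

For networks, the finder walks as before but uses no gradients. Each step is a small Gaussian vector in the row space of the first layer of an unfooled classifier. Details and proofs are in Appendix~\ref{app:explicit}.

\begin{theorem}[Explicit exponents]\label{thm:explicit}\leavevmode
\begin{enumerate}
\item[(a)] For a mixture of $K$-class linear classifiers, a $\gamma$-maximal point can be found deterministically with $O\big(m^2dK(1+\rho^2)(K-1)^{\lfloor\rho^2\rfloor}\big)$ operations and projections.
\item[(b)] Let $w>0$ and $\kappa=Rw/\gamma$. Suppose that matrices $W_i$ are given with $\norm{W_i}_F\le w$ and $|f_i(\delta)-f_i(\delta')|\le\norm{W_i(\delta-\delta')}$ for all $\delta,\delta'\in B$. Then a $\gamma$-maximal point can be found with probability at least $1-\zeta$ using
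$O\big(m^2(1+\kappa^2)^3e^{\kappa^2/2}\ln(2m/\zeta)\big)$
evaluations of a margin, samples of a vector $W_i^\top g$, and projections.
\end{enumerate}
\end{theorem}

Part (b) applies to a network by taking $W_i=\Lambda W$. For a fixed $\rho$, part (a) gives the exponent $\lfloor\rho^2\rfloor+1$ for $K$, and Theorem~\ref{thm:hard}(c) excludes every exponent below $\lfloor\rho^2\rfloor$.

With $w=L\sqrt{2\ln(K-1)}$ we have $(K-1)^{\rho^2}=e^{\kappa^2/2}$, so both parts have the constant $1/2$ in the exponent. For linear classifiers this constant is optimal under SETH. Indeed, a running time $\poly(m,d,K,\rho)\,e^{c\kappa^2}$ with $c<1/2$ has exponent at most $2c\rho^2+O(1)$ in $K$, which contradicts Theorem~\ref{thm:hard}(c) for large $\rho$.

\section{Related work}

\paragraph{Attacks on mixtures.} The ARC attack \cite{arc} increases the loss of a binary linear mixture whenever this is possible. Maximality, and the division of an attack into a finder and a navigation mechanism, are due to \cite{lca,lca2}. Their finder minimizes the sum of reverse hinge losses of \cite{ps}. The iteration count of order $\epsilon^2m^2$ in the appendix of \cite{lca} treats this continuous sum as if it took finitely many values, so we do not rely on it. The case $w=0$ of Theorem~\ref{thm:main} gives a count in terms of the margin instead.

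The exhaustive methods of \cite{ps,gross} find optimal attacks, which is more than we ask. Gross et al.\ \cite{gross} also show that it is NP-hard to fool all members of an ensemble of ReLU networks.

\paragraph{Margins, branching and random walks.} Ben-David and Simon \cite{bds} obtain margin guarantees for $m$ halfspaces by enumeration, at a cost $m^{O(\rho^2)}$ in our notation. Guessing the updates of a short iterative method is an idea used for clustering in \cite{bhi} and for robust learning of halfspaces in \cite{dkm}. Theorem~\ref{thm:explicit}(a) applies it to the target classes. Repairing one violated constraint at random, and restarting, is the scheme of the satisfiability algorithms of Papadimitriou \cite{papa} and Sch\"oning \cite{schoning}. Our contribution is a repair step that works for every Lipschitz constraint and has a cost controlled by the gradient width.

\paragraph{Gaussian width and chaining.} Eldan \cite{eldan} introduced the Gaussian width of the set of gradients as a measure of complexity, in the study of large deviations. We use Talagrand's majorizing measure theorem \cite{talagrand}, together with the observation of Borst et al.\ \cite{bdos} that a good measure solves a convex program. Lemma~\ref{lem:jump} follows the averaging method of Garsia, Rodemich and Rumsey \cite{grr}. The Gaussian shift in Lemma~\ref{lem:sample} resembles the usual proof of the dual Sudakov inequality \cite{lt}.

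\paragraph{Parameterized set cover.} The SETH-hardness of approximating set cover that underlies Theorem~\ref{thm:hard}(c) is due to Karthik, Laekhanukit and Manurangsi \cite{klm}. We need instances with very few constraints, so we include a short proof. It follows Lin \cite{lin} and is close in form to the reduction in \cite{gr}.

\section{Conclusion}

The maximality guarantee extends from binary linear mixtures to all mixtures of classifiers with Lipschitz scores. The price is a factor $e^{\Theta(\kappa^2)}$ that does not depend on the number of classifiers, and this factor cannot be avoided.

Our results concern worst-case complexity, and we have run no experiments. For large networks the available bounds on $\kappa$ will usually be too large for practical use, and $\gamma_0$ can be very small. We leave open whether Theorem~\ref{thm:main} holds with the exponent $(1/2+o(1))\kappa^2$.

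\appendix
\section{Proofs}

\subsection{Hardness of maximality (Theorem~\ref{thm:hard})}\label{app:hard}

In all three constructions $x=0$ and the true class has score $0$.

\begin{proof}[Proof of (a)]
Let $B$ be the unit ball and $\gamma=1/2$. For $z\in B$, consider the margin
\[
f_z(\delta)=\max\{-1/10,\ 1/2-\norm{\delta-z}\},
\]
with $\nabla f_z=0$ wherever $f_z$ is not differentiable. All gradients lie in the unit ball, so \eqref{eq:params} holds with $L=1$ and $w=\sqrt d$. This gives $\rho=2$ and $\kappa^2=4d$. Since $f_z(z)=\gamma$, a $\gamma$-maximal point must fool the classifier.

Fix the random choices of an attack that makes at most $n$ queries, and run it on the constant margin $-1/10$. Its queries and its output are at most $n+1$ points. If $z$ is at distance more than $3/5$ from all of them, the attack behaves in the same way on $f_z$ and its output does not fool $f_z$. For $z$ uniform in $B$, the success probability is therefore at most $(n+1)(3/5)^d$. Averaging over the random choices gives $n+1\ge\frac12(5/3)^d\ge\frac12e^{d/2}=\frac12e^{\kappa^2/8}$.
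\end{proof}

\begin{proof}[Proof of (b)]
Take a formula on $n$ variables with three literals per clause, repetitions allowed. By adding unused variables, assume that $n$ is a square. Let $d=n$ and $\gamma=1/2$. Let $B$ be the $\ell_\infty$ ball of radius $1$ or the $\ell_2$ ball of radius $\sqrt n$, so that $R=\sqrt n$.

For each variable $l$, add a classifier whose two wrong classes have scores $\pm\delta_l-1/2$. Its margin is $|\delta_l|-1/2$. For each clause, add a classifier whose two wrong classes both have score $\pm\delta_{l_1}\pm\delta_{l_2}\pm\delta_{l_3}+3/2$, with the signs of the three literals. We can take $L=3$ and $w=1$, so $\rho=6\sqrt n$ and $\kappa^2=4n$.

A satisfying assignment, written in $\{\pm1\}^n$, lies in $V_\gamma([m])$. In that case every $\gamma$-maximal point, and hence every maximal point, fools all the classifiers. Conversely, suppose that $\delta$ fools all of them. Then $|\delta_l|>1/2$ for each $l$, so a clause falsified by the signs of $\delta$ would have negative margin. The signs of $\delta$ therefore satisfy the formula. One call to the attack thus decides satisfiability, which proves both claims.
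\end{proof}

\begin{proof}[Proof of (c)]
We may assume $\nu<1$. Let $k=\lfloor\rho^2\rfloor\ge2$, let $B$ be the unit ball, and let $L=1$ and $\gamma=1/\rho<1/\sqrt k$. Choose a rational $b>0$ with $\gamma+b<1/\sqrt k$, and then $\iota\in(0,b^2/2]$ with $\gamma+b\le(k+k^2\iota)^{-1/2}$. Let $\ell=\lceil2/b^2\rceil$. These constants depend only on $\rho$.

\emph{A set system.} Take a CNF formula with $n$ variables and $M=\poly(n)$ clauses. Split the variables into $k$ blocks of size at most $\lceil n/k\rceil$. Let $X_l$ be the set of assignments to block $l$, and let $X$ be the disjoint union of the $X_l$. Then $|X|=O(2^{n/k})$.

Let $J$ be a set of at most $\ell^k$ clauses. The \emph{$J$-type} of $u\in X_l$ is the pair $(l,J')$, where $J'$ is the set of clauses in $J$ that contain a literal made true by $u$. Call a set $P\subseteq[k]\times2^J$ \emph{deficient} if it does not contain pairs $(1,J_1),\dots,(k,J_k)$ with $J_1\cup\dots\cup J_k=J$. Let $\mathcal U$ consist of the sets
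\[
U_{J,P}=\{u\in X:\text{the $J$-type of $u$ is not in }P\}
\]
for all such $J$ and all deficient $P$. Then $|\mathcal U|\le(M+1)^{\ell^k}2^{k2^{\ell^k}}=\poly(n)$.

If $(u_1,\dots,u_k)$ is a satisfying assignment, its $k$ types cannot all lie in a deficient set. So $\{u_1,\dots,u_k\}$ meets every member of $\mathcal U$. Now suppose that the formula is unsatisfiable, and let $H\subseteq X$ with $|H|\le\ell$. Each of the at most $\ell^k$ assignments in $\prod_l(H\cap X_l)$ falsifies a clause. Choose one such clause for each assignment and let $J$ be the set of chosen clauses. The $J$-types of the elements of $H$ form a deficient set $P$, and $H$ misses $U_{J,P}$. Thus no set of size at most $\ell$ meets every member of $\mathcal U$.

\emph{A mixture.} Let $r=\lceil\log_2|X|\rceil$, and let $\mathbb F$ be the field whose size is the smallest power of $4$ that is at least $r/\iota$. Give each $u\in X$ a different polynomial over $\mathbb F$ of degree less than $r$. Let $e_u\in\R^{\mathbb F\times\mathbb F}$ be the indicator of its graph divided by $\sqrt{|\mathbb F|}$. These are rational unit vectors in dimension $d=O(n^2)$, and $0\le\ip{e_u}{e_{u'}}\le\iota$ for $u\ne u'$. For every $H\subseteq X$, the vector $e_H=\sum_{u\in H}e_u$ therefore satisfies $\norm{e_H}^2\le|H|+|H|^2\iota$.

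The classes are $y$ and the elements of $X$, so $K=|X|+1$. For each $U\in\mathcal U$ there is one classifier. It gives class $u$ the score $\ip{e_u}{\delta}-b$ if $u\in U$, and the score $-1$ otherwise. The mixture can be built in time $K\poly(n)$.

If $H=\{u_1,\dots,u_k\}$ comes from a satisfying assignment, then $\delta^*=e_H/\norm{e_H}$ has $\ip{e_u}{\delta^*}\ge(k+k^2\iota)^{-1/2}\ge\gamma+b$ for all $u\in H$. So $\delta^*\in V_\gamma([m])$, and every $\gamma$-maximal point fools all the classifiers. Conversely, suppose that $\delta\in B$ fools all of them. Then $H=\{u:\ip{e_u}{\delta}>b\}$ meets every member of $\mathcal U$. From $b|H|\le\norm{e_H}$ we get $b^2\le1/|H|+\iota$, so $|H|\le\ell$. Hence the formula is satisfiable.

An attack running in time $\poly(m,d)K^{k-\nu}$ would thus decide SAT in time $2^{(1-\nu/k)n}\poly(n)$ for every fixed clause width. This contradicts SETH.
\end{proof}

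\subsection{Maximality for classifiers with Lipschitz scores (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:climb}]
By a union bound, with probability at least $1-\zeta$ the finder fails only on sets $\cJ$ with $V_\gamma(\cJ)=\emptyset$. Assume that this happens. Let $\cI_j$ be the pool after round $j$, and let $\delta$ be the output. The pools increase and $\cI_m\subseteq\cF(\delta)$. If $j\notin\cF(\delta)$, then the finder failed in round $j$, and so
$V_\gamma(\cF(\delta)\cup\{j\})\subseteq V_\gamma(\cI_{j-1}\cup\{j\})=\emptyset$.
\end{proof}

The next lemma says that Gaussian sampling finds a well-aligned gradient with a probability that does not depend on the dimension.

\begin{lemma}\label{lem:sample}
Let $w>0$ and $\sigma=\gamma/(8w)$. If $\delta,\delta^*\in B$ satisfy $f_i(\delta^*)\ge f_i(\delta)+\gamma$, then
\[
\Prob\big(\ip{\nabla f_i(\sigma g)}{\delta^*-\delta}\ge\gamma/2\big)\ge e^{-640\kappa^2}.
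\]
\end{lemma}

\begin{proof}
Let $\Delta=\delta^*-\delta$ and $F(z)=\E f_i(z+\sigma g)$. By \eqref{eq:mvt} and the symmetry of $g$, we have $|F-f_i|\le\sigma w=\gamma/8$ everywhere. The function $F$ is smooth, with $\nabla F(z)=\E\nabla f_i(z+\sigma g)$. By the mean value theorem there is a point $z\in[\delta,\delta^*]\subseteq B$ such that $Y=\ip{\nabla f_i(z+\sigma g)}{\Delta}$ satisfies
\[
\E Y=F(\delta^*)-F(\delta)\ge3\gamma/4 .
\]
By \eqref{eq:diam}, any two values of $Y$ differ by at most $2R\sqrt{2\pi}\,w\le6\kappa\gamma$. Let $P=\Prob(Y\ge\gamma/2)$. If $P<1$, then $Y$ takes a value below $\gamma/2$, so $Y\le\gamma/2+6\kappa\gamma$ always. In that case $3\gamma/4\le\gamma/2+6\kappa\gamma P$, that is, $P\ge1/(24\kappa)$. In both cases $P^{-2}\le1+576\kappa^2\le e^{576\kappa^2}$.

The density of $\mathcal N(z,\sigma^2I)$ with respect to $\mathcal N(0,\sigma^2I)$ has second moment $e^{\norm z^2/\sigma^2}\le e^{64\kappa^2}$. The Cauchy--Schwarz inequality now gives
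\[
P^2\le e^{64\kappa^2}\,\Prob\big(\ip{\nabla f_i(\sigma g)}{\Delta}\ge\gamma/2\big).\qedhere
\]
\end{proof}

We use the majorizing measure theorem in the following form \cite{talagrand} (see also \cite[Theorem 1.1]{bdos}). There is an absolute constant $C_T$ such that every finite set $S\subset\R^d$ carries a probability measure $\mu^*$ with
\begin{equation}\label{eq:mmt}
\max_{t\in S}\int_0^\infty\sqrt{\ln\frac1{\mu^*(S(t,r))}}\,dr\le C_T\width(S).
\end{equation}
The following consequence is essentially contained in \cite{bdos}. We prove the version that we need.

\begin{lemma}\label{lem:mm}
Let $C_0=C_T+6$. Given a set $S$ of $n$ points in $\R^d$, one can compute a probability measure $\mu$ on $S$ with full support and $\Gamma(\mu)\le C_0\width(S)$ in $d\cdot\poly(n)$ operations.
\end{lemma}

\begin{proof}
If $n=1$ then $\Gamma=0$, so assume $n\ge2$. Let $\mathcal M$ be the set of probability vectors on $S$ whose entries are all at least $1/(2n)$. The average $\mu'$ of $\mu^*$ and the uniform measure lies in $\mathcal M$. By \eqref{eq:mmt}, $\Gamma(\mu')\le C_T\width(S)+D\sqrt{\ln(2e)}$.

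On $(0,1]$ we have $\psi\ge1$, and
\[
\psi'(u)=-\frac1{2u\psi(u)},\qquad \psi''(u)=\frac{2\psi(u)^2-1}{4u^2\psi(u)^3}>0 .
\]
So $\Gamma$ is convex on $\mathcal M$. The gradient of a maximizing integral is a subgradient of $\Gamma$. Its entries are at most $nD$ in absolute value, so its norm is at most $n^{3/2}D$. The set $\mathcal M$ has diameter at most $\sqrt2$. After $s$ steps, the projected subgradient method therefore has error at most $\sqrt2\,n^{3/2}D/\sqrt s$ \cite[Theorem 3.2]{bubeck}. Taking $s=2n^3$ and using \eqref{eq:diam}, we obtain $\mu\in\mathcal M$ with
\[
\Gamma(\mu)\le C_T\width(S)+\big(1+\sqrt{\ln(2e)}\big)D\le(C_T+6)\width(S).
\]
Once the pairwise distances are computed and sorted, each integral is a sum of at most $n$ terms, and each step takes $\poly(n)$ operations.
\end{proof}

The next lemma bounds from below the gain of a jump by the spread of $S$ in the direction of the target.

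\begin{lemma}\label{lem:jump}
Let $\mu$ have full support on a finite set $S$, and draw $a,b,\xi,u$ as in Algorithm~\ref{alg:walk}. For every $z\in\R^d$,
\[
\max_{t,t'\in S}\ip{t-t'}{z}\le48\,\Gamma(\mu)\ \E\exp\big(\xi\ip uz-\xi^2\norm u^2/2\big).
\]
\end{lemma}

\begin{proof}
We may assume $D>0$. Let $H=\E\exp(\ip uz^2/4)\ge1$. For real $c$ we have $\E e^{\xi c-\xi^2/2}=e^{c^2/4}/\sqrt2$. Also, the exponential in the statement equals $1$ when $u=0$. The expectation in the statement is therefore at least $H/\sqrt2$.

Fix $t\in S$. For $k\ge0$, let $r_k=2^{-k}D$ and $S_k=S(t,r_k)$, and let $t_k$ be the mean of $\mu$ conditioned on $S_k$. Then $t_0$ is the mean of $\mu$, which does not depend on $t$, and $t_k=t$ for large $k$. For $k\ge1$, put
\[
\lambda_k=\E\big[\,|\ip uz|\ \big|\ a\in S_k,\ b\in S_{k-1}\big].
\]
Under this conditioning, $a-b$ has mean $t_k-t_{k-1}$ and norm at most $3r_k$. Hence $|\ip{t_k-t_{k-1}}{z}|\le3r_k\lambda_k$. The conditioning event has probability at least $\mu(S_k)^2$, so Jensen's inequality gives $e^{\lambda_k^2/4}\le H/\mu(S_k)^2$. It follows that
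\[
\lambda_k\le2\sqrt{\ln H+2\ln(1/\mu(S_k))}\le2\sqrt{2+\ln H}\ \psi(\mu(S_k)).
\]
Since $\psi$ is decreasing, $r_k\psi(\mu(S_k))\le2\int_{r_{k+1}}^{r_k}\psi(\mu(S(t,r)))\,dr$. Summing over $k\ge1$ gives
\[
|\ip{t-t_0}{z}|\le12\,\Gamma(\mu)\sqrt{2+\ln H}\le12\sqrt2\,\Gamma(\mu)H .
\]
The same bound holds for $t'$. Thus $\ip{t-t'}z\le24\sqrt2\,\Gamma(\mu)H=48\,\Gamma(\mu)\,H/\sqrt2$.
\end{proof}

We now combine the two kinds of steps.

\begin{lemma}\label{lem:drift}
Let $w>0$ and $\delta^*\in V_\gamma(\cJ)$, and let $Z$ be the potential \eqref{eq:potential}. If one step of Algorithm~\ref{alg:walk} leads from $\delta\in B\setminus V(\cJ)$ to $\delta^+$, then $\E Z(\delta^+)\ge e^pZ(\delta)$.
\end{lemma}

\begin{proof}
Let $i$ and $v$ be as in the algorithm, and put $\Delta=\delta^*-\delta$ and $\alpha=\ip v\Delta/\gamma$. Projection does not increase the distance to $\delta^*$, so for every $s\in\R^d$,
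\begin{equation}\label{eq:ratio}
\frac{Z(\Pi(\delta+s))}{Z(\delta)}\ge\exp\Big(\frac{\ip s\Delta-\norm s^2/2}{\tau^2}\Big).
\end{equation}

\emph{Gradient step.} Let $\beta=\eta\gamma/\tau^2$. We have $\eta\norm v^2/(2\gamma)\le1/8$. With $s=\eta v$, the ratio in \eqref{eq:ratio} is therefore at least $e^{\beta(\alpha-1/8)}\ge1+\beta(\alpha-1/8)$.

\emph{Jump.} We claim that the expected ratio is at least $8(1/2-\alpha)$. This is clear if $\alpha\ge1/2$, so assume $\alpha<1/2$. Since $f_i(\delta)\le0$ and $f_i(\delta^*)\ge\gamma$, Lemma~\ref{lem:sample} applies. By the choice of $N$, with probability at least $1-1/e\ge1/2$ the set $S$ contains a point $t$ with $\ip t\Delta\ge\gamma/2$. Fix such an $S$. It also contains $v$, and $\Gamma(\mu)\le C_0w$ because $S\subseteq G_i$. Apply \eqref{eq:ratio} with $s=\tau\xi u$ and Lemma~\ref{lem:jump} with $z=\Delta/\tau$. The expected ratio given $S$ is at least
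\[
\frac{\ip{t-v}{\Delta}}{48\,C_0w\tau}\ge\frac{\gamma(1/2-\alpha)}{48\,C_0w\tau}=16(1/2-\alpha).
\]
For all other $S$ the ratio is nonnegative, and the claim follows.

\emph{Both together.} By \eqref{eq:choice}, $(1-p)\beta=8p$. The terms in $\alpha$ therefore cancel:
\[
\frac{\E Z(\delta^+)}{Z(\delta)}\ge(1-p)+8p\Big(\alpha-\frac18\Big)+8p\Big(\frac12-\alpha\Big)=1+2p .
\]
Finally, $1+2p\ge e^p$ for $p\in[0,1]$.
\end{proof}

\begin{lemma}\label{lem:stop}
Let $A,c>0$. Let $(\delta_t)$ be a Markov chain on $B$ started at $0$, and let $\theta$ be the first time at which it lies in $V(\cJ)$. Suppose that $Z:B\to(0,1]$ satisfies $Z(0)\ge e^{-A}$ and that $\E[Z(\delta_{t+1})\mid\delta_t]\ge e^cZ(\delta_t)$ whenever $\delta_t\notin V(\cJ)$. Then $\Prob(\theta\le T)\ge e^{-A}/2$ for every integer $T\ge2A/c$.
\end{lemma}

\begin{proof}
The process $e^{-c\min(t,\theta)}Z(\delta_{\min(t,\theta)})$ is a submartingale. At time $T$ it is at most $1$ if $\theta\le T$, and at most $e^{-2A}$ otherwise. With $P=\Prob(\theta\le T)$, this gives $e^{-A}\le P+(1-P)e^{-2A}$. Hence $P\ge1/(e^A+1)\ge e^{-A}/2$.
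\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a call to the finder with $V_\gamma(\cJ)\ne\emptyset$, and fix $\delta^*\in V_\gamma(\cJ)$.

Suppose first that $w>0$. Since $\norm{\delta^*}\le R$, we have $Z(0)\ge e^{-A}$. By Lemmas~\ref{lem:drift} and~\ref{lem:stop}, each walk succeeds with probability at least $e^{-A}/2$. The probability that all $\lceil2e^A\ln(m/\zeta)\rceil$ walks fail is at most $\zeta/m$. By Lemma~\ref{lem:climb}, the output is $\gamma$-maximal with probability at least $1-\zeta$. If $\gamma\le\gamma_0$, such a point is maximal.

The attack makes at most $m\lceil2e^A\ln(m/\zeta)\rceil(T+1)$ steps in total. Each step uses at most $m$ evaluations, $N+1$ gradients and one projection. By Lemma~\ref{lem:mm}, it uses $O(m)+d\cdot\poly(N)$ other operations. Since $A=O(\kappa^2)$, $N\le2e^{640\kappa^2}$ and $T=O(1+\kappa^2+\rho^2)$, the stated bounds hold for a large enough absolute constant $C$.

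Now suppose that $w=0$. Then every $f_i$ is affine and every step is a gradient step. At each step, $\ip{v}{\delta^*-\delta}=f_i(\delta^*)-f_i(\delta)\ge\gamma$. So the step decreases $\norm{\delta^*-\delta}^2$ by at least $2\eta\gamma-\eta^2L^2=7\gamma^2/(16L^2)$. The walk therefore succeeds after at most $16\rho^2/7\le T$ steps, and Lemma~\ref{lem:climb} applies with $\zeta=0$.
\end{proof}

\subsection{Explicit exponents (Theorem~\ref{thm:explicit})}\label{app:explicit}

By Lemma~\ref{lem:climb}, it is enough to analyze one call to the finder for which there is a point $\delta^*\in V_\gamma(\cJ)$. As before, $\Delta=\delta^*-\delta$.

\begin{proof}[Proof of (a)]
Consider a node $\delta\notin V(\cJ)$ at which the index $i$ is picked. Let $j$ attain the maximum that defines $f_i(\delta^*)$. Then $\ip{a_{ij}}{\Delta}\ge f_i(\delta^*)-f_i(\delta)\ge\gamma$. The child $\delta^+$ that corresponds to $j$ satisfies
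\[
\norm{\delta^*-\delta^+}^2\le\norm{\Delta-\gamma a_{ij}/L^2}^2\le\norm\Delta^2-\gamma^2/L^2 .
\]
At the root, $\norm\Delta^2\le R^2$. The path that follows these children therefore reaches $V(\cJ)$ within $\lfloor\rho^2\rfloor$ steps. The tree has at most $(1+\rho^2)(K-1)^{\lfloor\rho^2\rfloor}$ nodes. Each node costs $O(mKd)$ operations and one projection, and the finder is called $m$ times.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\lambda=1/(1+\kappa^2)$ and $\tau=\gamma/((1+\lambda)w)$, and define $Z$ by \eqref{eq:potential} with this value of $\tau$. The walk starts at $0$. At a point $\delta\notin V(\cJ)$, it picks the first $i\in\cJ$ with $f_i(\delta)\le0$ and moves to
\[
\delta^+=\Pi\big(\delta+(\tau\sqrt\lambda/w)\,W_i^\top g\big).
\]
Let $z=\Delta/\tau$ and $\Sigma=\lambda W_i^\top W_i/w^2$. The trace of $\Sigma$ is at most $\lambda$, and hence so is each eigenvalue. Since $\norm{W_i\Delta}\ge f_i(\delta^*)-f_i(\delta)\ge\gamma$, we also have $z^\top\Sigma z\ge\lambda(1+\lambda)^2$. Inequality \eqref{eq:ratio} and a Gaussian integral give
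\[
\frac{\E Z(\delta^+)}{Z(\delta)}\ge\det(I+\Sigma)^{-1/2}\exp\Big(\frac12z^\top\Sigma(I+\Sigma)^{-1}z\Big)\ge\exp\Big(-\frac\lambda2+\frac{\lambda(1+\lambda)}2\Big)=e^{\lambda^2/2}.
\]
Apply Lemma~\ref{lem:stop} with $c=\lambda^2/2$ and $A=R^2/(2\tau^2)=(1+\lambda)^2\kappa^2/2\le\kappa^2/2+3/2$. A walk of $\lceil4A/\lambda^2\rceil=O((1+\kappa^2)^3)$ steps succeeds with probability at least $e^{-A}/2$. The finder runs $\lceil2e^A\ln(m/\zeta)\rceil$ such walks, so it fails with probability at most $\zeta/m$. Each step evaluates at most $m$ margins, and the finder is called $m$ times.
\end{proof}

\end{document}
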